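# Steiner Systems of Parity Checks for q-ary Sparse Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear code with polynomially many codewords and polynomially small bias, the dual words of a large constant weight $k$ cover all pairs of coordinates almost evenly. We ask whether some of them cover every pair exactly once. We fix the field and a sufficiently large $k$, and let the length $n$ be large and admissible for a Steiner system $S(2,k,n)$. For $q\ge3$ the answer is yes for every such code. For nonzero binary codes it is yes exactly when three congruence conditions hold. The binary criterion extends to checks with entries 0 and 1 over any prime field, provided that all symbols are almost equally frequent in every nonzero codeword. The Steiner system can be chosen to be a strong local tester, so it defines the code, up to adjoining the all-one word.

## 1 Introduction

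We study how regularly the local constraints of a sparse code can be arranged. Let $C\subseteq F_q^n$ be a linear code with dual $C^\perp$, and let $\delta(v,C)$ be the fractional Hamming distance from a word $v$ to $C$. The code is $n^t$-*sparse* if $|C|\le n^t$. It is $\epsilon$-*biased* if every nonzero codeword has fractional weight within $\epsilon$ of $1-\frac1q$. It is *strongly* $\epsilon$-*biased* if, in every nonzero codeword, each symbol has frequency within $\epsilon$ of $\frac1q$. For $q=2$ the two notions coincide.

A Steiner system $S(2,k,n)$ is a family of $k$-subsets of $[n]$ covering each pair exactly once. For one to exist, $n$ must be *admissible*: both $r=\frac{n-1}{k-1}$ and $\frac{rn}{k}$ must be integers.

DEFINITION 1.1. *A Steiner system of checks of weight $k$ for $C$ is a set $\mathcal Y\subseteq C^\perp$ of words of weight $k$ such that each pair of coordinates lies in the support of exactly one of them. It is zero-one if all entries of its words are 0 or 1.*

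DEFINITION 1.2. *A set $\mathcal Y\subseteq (C')^\perp$ tests the code $C'$ with soundness $s>0$ if, for every $v\in F_q^n$, a uniformly random $y\in\mathcal Y$ satisfies $\langle y,v\rangle\ne0$ with probability at least $s\cdot\delta(v,C')$.*

Note that a set which tests $C'$ spans $(C')^\perp$.

### 1.1 Prior work and motivation

Kaufman and Sudan [14] showed that sparse binary codes with small bias are locally testable and self-correctable. Machmouchi [20] extended this to $F_q$; see also Kopparty and Saraf [18]. The self-corrector picks a random dual word of weight $k$ through the requested coordinate. It works because each other coordinate is read with probability close to $\frac{k-1}{n-1}$ [20, Lemma 13]. A Steiner system of checks is the exact form of this property, with as few checks as possible: the repair groups of each coordinate partition the remaining coordinates.

Self-correction by designs is studied by Barkol, Ishai and Weinreb [2] and by Kothari and Manohar [19], and the standard examples come from finite geometries. Doyen, Hubaut and Vandensavel [9] showed that the dual binary code of a Steiner triple system has only one nonzero weight. The Assmus–Mattson theorem [1] finds designs in the dual of a given code, but it needs a code with few weights. Over a prime field, a zero-one system is a Steiner system on the columns of a generator matrix in which every block sums to zero. When the columns are distinct, this is an additive design in the sense of Caggegi, Falcone and Pavone [6]. Constructions of additive Steiner systems, such as [4, 5], choose the point set together with the design. Here the point set is given, and it need have no symmetry.

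Without a code, the existence of $S(2,k,n)$ for large admissible $n$ is Wilson's theorem [22], extended to all strengths by Keevash [15] and reproved in [12, 8, 16]. In our problem only a $\Theta(1/|C|)$ fraction of the $k$-sets may be used. Sparse families of allowed blocks have been handled when they are random [7] or consist of subspaces [17]. We know of no such result for a family defined by an arbitrary code of small bias.

### 1.2 Summary of results

Fix $q$, $t>0$ and $0<\gamma\le1$. Put $R=\lceil (t+1)/\gamma\rceil+2$ and fix any $k\ge625R^2$. The constants $n_0$ and $s>0$ below depend only on $q,t,\gamma,k$.

Over a field with at least three elements, the code imposes no obstruction:

**Theorem 1.** *Let $q\ge3$ and let $n\ge n_0$ be admissible. Every $n^t$-sparse, $n^{-\gamma}$-biased linear code $C\subseteq F_q^n$ has a Steiner system of checks of weight $k$ that tests $C$ with soundness $s$.*

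Binary checks are always zero-one. For zero-one checks there are obstructions, and we find all of them:

**Theorem 2.** *Let $q=p$ be prime, let $n\ge n_0$ be admissible, and let $C\subseteq F_p^n$ be a nonzero, $n^t$-sparse, strongly $n^{-\gamma}$-biased linear code. Then $C$ has a zero-one Steiner system of checks of weight $k$ if and only if*

*(i) $r\equiv1\pmod p$;*

*(ii) the entries of every codeword sum to zero;*

*(iii) $r\equiv1\pmod{p^2}$, or else $C\subseteq C^\perp$ (for odd $p$) or all weights in $C$ are divisible by 4 (for $p=2$).*

*In that case the system can be chosen to test $C^+$ with soundness $s$, where $C^+=C+\langle\mathbf 1\rangle$ if $p\mid k$ and $C^+=C$ otherwise.*

When $p\mid k$, the all-one word $\mathbf 1$ passes every zero-one check of weight $k$, so it has to be adjoined. For dual-BCH codes we get:

**Corollary 3.** *For every integer $t\ge1$ and every even $k\ge625(3t+5)^2$, there are infinitely many $m$ for which the extended binary $t$-error-correcting BCH code of length $2^m$ is the span of the blocks of an $S(2,k,2^m)$.*

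We follow the absorption strategy of Delcourt and Postle [8] in the form given by Keevash [16], from whom we also take the gluing, splitting and cancelling of cliques. Two ingredients have to be replaced. The first is the divisibility theory, since Theorem 2 involves more than the classical conditions. The second is the gadget that exchanges one set of blocks for another. The gadget in [16] has more blocks than points, so it would impose more equations than there are unknowns. We use a subgraph of the bilinear forms graph [3], in which each point lies in only $O(\sqrt k)$ blocks.

### 1.3 Organization of the paper

Section 2 counts solutions of linear systems in the columns of a sparse code. Sections 3 and 4 treat divisibility and exchanges, and Section 5 combines them into an absorber. Section 6 analyzes the tester, and Section 7 completes the proofs.

## 2 Linear systems over sparse codes

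We prove both theorems together. In the *weighted case* (Theorem 1) put $\Omega=F_q^*$ and $C^+=C$. In the *zero-one case* (Theorem 2) put $\Omega=\{1\}$. Throughout, $p$ is the characteristic, $n$ is large, and implied constants depend only on $q,t,\gamma,k$. Set

$$\kappa=\binom k2,\qquad\theta=\frac1{100\kappa^2},\qquad\eta=\frac{\theta}{3\kappa}.$$

Coordinates are called *points*. Let $g_x\in G=F_q^{\dim C}$ be column $x$ of a generator matrix, so that codewords are the linear functionals on $G$. A *weighted sum* of a set $U$ of points is any $\sum_{x\in U}\lambda_xg_x$ with all $\lambda_x\in\Omega$. A *check* is a word of $C^\perp$ of weight $k$ whose nonzero entries lie in $\Omega$, and a *block* is the support of a check. Thus the blocks are the $k$-sets that have zero as a weighted sum.

Fix a nontrivial additive character $\psi$ of $F_q$ and let $\beta(w)=\mathbb E_{x\in[n],\lambda\in\Omega}\,\psi(\lambda w_x)$. In the weighted case $\beta(w)=1-\frac q{q-1}\frac{\mathrm{wt}(w)}n$. In both cases $|\beta(c)|\le qn^{-\gamma}$ for all nonzero $c\in C$.

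### 2.1 Counting solutions

An *information set* of a space $\mathcal W\subseteq F_q^U$ is a subset of $U$ on which no nonzero word of $\mathcal W$ vanishes identically. The next lemma extends the MacWilliams computation of [14, 20] to several equations.

**Lemma 4.** *Let $|U|=O(1)$, let $\mathcal W\subseteq F_q^U$ have $R$ disjoint information sets, and let $h:\mathcal W\to G$ be linear. Choose $(x_i,\lambda_i)\in[n]\times\Omega$ uniformly and independently for $i\in U$. Then the system*

$$\sum_{i\in U}w_i\lambda_ig_{x_i}=h(w)\quad\text{for all }w\in\mathcal W$$

*holds with probability $(1+O(1/n))|C|^{-\dim\mathcal W}$. In a uniformly random solution, any two of the $x_i$ take any given pair of values with probability $(1+O(1/n))n^{-2}$.*

*Proof.* Let $w^1,\dots,w^d$ be a basis of $\mathcal W$. By orthogonality, the probability is

$$|C|^{-d}\sum_{c^1,\dots,c^d\in C}\psi\Big(-\sum_jc^j(h(w^j))\Big)\prod_{i\in U}\beta\Big(\sum_jw_i^jc^j\Big).$$

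The zero tuple contributes 1 to the sum. Suppose that the $c^j$ span a space of dimension $\rho\ge1$. As $i$ runs over an information set, the words $\sum_jw_i^jc^j$ span the same space, so at least $\rho$ of them are nonzero. There are $O(n^{t\rho})$ such tuples. Using only $R-2$ of the information sets, their total contribution is $O(n^{t\rho-\gamma(R-2)\rho})=O(1/n)$.

Conditioning on two of the variables affects at most two information sets, so the same estimate holds conditionally. The last assertion follows by Bayes' rule. □

For the single equation $\sum_i\lambda_ig_{x_i}=g$, every singleton is an information set. Hence every $g\in G$ is a weighted sum of a set of any prescribed constant size at least $R$, and this set can avoid any $o(n)$ given points.

**Proposition 5.** *For $0\le j\le4$, the number of checks whose support contains $j$ given points is $(1+O(1/n))\binom{n-j}{k-j}|\Omega|^k/|C|$.*

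*Proof.* Fix the coefficients at the given points and apply Lemma 4 to the other $k-j$ terms. Only an $O(1/n)$ fraction of the solutions repeat a point or use a given one. □

We write $D=\binom{n-2}{k-2}|\Omega|^k/|C|$.

### 2.2 Choosing fresh points

A number is *small* if it is at most $(\log n)^{O(1)}$. A set is small if its size is, and an integer vector is small if its $\ell_1$-norm is. A family of small sets, counted with multiplicity, is *light* if each point lies in at most $n^{1-\eta/2}(\log n)^{O(1)}$ of them. Graphs are families of pairs.

A *task* starts from a nonempty small set of points, its *roots*, and enlarges this set a small number of times. Each time it solves a system as in Lemma 4, using distinct points outside the current set. The system may depend on earlier choices. The added points are *fresh*, and the final set is the *region* of the task.

**Lemma 6.** *Given tasks whose root sets form a light family, and a light graph $Y$, we can carry out the tasks so that the regions form a light family. Moreover, a pair in a region that contains a fresh point of that task lies neither in $Y$ nor in any other region.*

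*Proof.* Suppose each point is in at most $d$ root sets and each region has at most $m$ points. There are at most $nd$ tasks, and we perform them in turn. Forbid every point that has already been fresh at least $dm\log n$ times. This excludes at most $n/\log n$ points and keeps the regions light.

Let $Y'$ consist of $Y$ and all pairs inside root sets or earlier regions. This graph is light. At each step also forbid the current set and its neighbors in $Y'$, which are $o(n)$ points. By Lemma 4, with probability $1-o(1)$ a random solution has distinct points, none forbidden and no two adjacent in $Y'$. □

We will use Lemma 6 a bounded number of times, so all exponents of $\log n$ remain bounded.

## 3 Divisibility

Treat the points as indeterminates. A vector $b\in\mathbb Z^n$ is then a linear form, a set is the sum of its points, and a graph is the quadratic form $\sum xy$ taken over its edges. Define

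$$\Theta(b)=\sum_{x<y}b_xb_y\,xy+\sum_x\binom{b_x}2x^2 .$$

If $b$ is a set, $\Theta(b)$ is the complete graph on it. We have $\Theta(b+u)=\Theta(b)+\Theta(u)+bu$, and therefore

$$\Theta(b+u)-\Theta(b)=\Theta(b'+u)-\Theta(b')+(b-b')u.\tag{1}$$

Let $\pi(b)=\sum b_x$ in the weighted case and $\pi(b)=(\sum b_x,\sum b_xg_x)\in\mathbb Z\oplus G$ in the zero-one case. Put $I=\ker\pi$. A *formal block* is a vector $b\in\mathbb Z^n$ with $\pi(b)=k$, respectively $\pi(b)=(k,0)$. Every block is a formal block.

Let $\Lambda(W)$ be the group generated by the forms $\Theta(b)$, where $b$ is a formal block supported on $W$, and let $\Lambda=\Lambda([n])$. If $W$ supports a formal block, then by (1) we have $uv\in\Lambda(W)$ for all $u,v\in I$ supported on $W$.

The weighted case of the next lemma also follows from the theory of integral designs [13].

**Lemma 7.** *Let $n$ be admissible. In the weighted case the complete graph $K_n$ lies in $\Lambda$. In the zero-one case, conditions (i)–(iii) imply $K_n\in\Lambda$, and they are necessary for a zero-one Steiner system of checks.*

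*Proof.* Fix a formal block $b_0$. The lattice $\Gamma=\mathbb Zb_0\oplus I$ consists of the vectors $b$ with $k\mid\sum b_x$ and, in the zero-one case, $b\bmod p\in C^\perp$. Its dual lattice $\Gamma^*$ is generated by the unit vectors $e_x$, the vector $a_0=\mathbf 1/k$ and, in the zero-one case, the vectors $c/p$. Here $c\in C$ is written with entries in $\{0,\dots,p-1\}$.

Let $M$ be the matrix with $r$ on the diagonal and 1 elsewhere, and write $M(a,a')=a^TMa'$. Note that $Ma_0=r\mathbf 1$.

In a basis of $\Gamma$ made of $b_0$ and a basis of $I$, the formal blocks are the vectors $(1,z)$ with $z$ integral. Their matrices $bb^T$ generate exactly the symmetric integer matrices whose $(i,i)$ and $(0,i)$ entries have equal parity for all $i$. To see this, take $z$ to be zero, plus or minus a unit vector, or a sum of two unit vectors. So $M$ is an integer combination $\sum n_ib_ib_i^T$ over formal blocks if and only if

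$$M(a,a')\in\mathbb Z\quad\text{and}\quad M(a,a)\equiv M(a,a_0)\pmod2\qquad\text{for all }a,a'\in\Gamma^*.\tag{2}$$

A Steiner system of checks gives such a combination. Conversely, multiplying such a combination by $a_0$ gives $\sum n_ib_i=r\mathbf 1$, and hence $\sum n_i\Theta(b_i)=K_n$.

It remains to evaluate (2). Once integrality holds, the parity condition is additive in $a$, so it suffices to look at generators. For $e_x$ and $a_0$, (2) follows from admissibility. This settles the weighted case. With $|c|=\sum c_x$, the other values are

$$M\Big(\frac cp,e_x\Big)=\frac{|c|+(r-1)c_x}p,\qquad M\Big(\frac cp,a_0\Big)=\frac{r|c|}p,\qquad M\Big(\frac cp,\frac{c'}p\Big)=\frac{|c||c'|+(r-1)\,c\cdot c'}{p^2}.$$

Nonzero codewords are not constant, so the first two are always integers exactly when (i) and (ii) hold. The third then requires $p^2\mid(r-1)\,c\cdot c'$. For odd $p$ this is (iii), and the parity condition is automatic, since it holds for $p$ times $c/p$.

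For $p=2$, the parity condition at a codeword of weight $w$ reads $8\mid w(w-r-1)$. Given (i) and (ii), this holds for all codewords exactly when (iii) does. In turn (iii) implies $4\mid(r-1)\,c\cdot c'$. □

We now pass from formal blocks to actual ones. A quadratic form is *short* if it is given as a signed sum of a small number of terms $\Theta(b)$ and $uv$, where the $b$ are small formal blocks and $u,v\in I$ are small. Its *points* are those appearing in this expression.

**Claim 8.** *Let $E=4(k-1)p^2\kappa$. If $B$ is a block and $x\ne y$ lie in $B$, then $E\,xy$ is short, with all its points in $B$.*

*Proof.* Work modulo short forms on $B$, and put $u=p(x-y)\in I$. Then

$$0\equiv\Theta(B+u)-\Theta(B-u)=2Bu-p(x^2-y^2).$$

Multiply by $p$ and use $p(B-kx)\in I$ to get $2kp^2x(x-y)\equiv p^2(x^2-y^2)$. Interchanging $x$ and $y$ and subtracting gives $m(x^2-y^2)\equiv0$, where $m=2(k-1)p^2$. Since $u^2\equiv0$, it follows that $2m\,xy\equiv2m\,x^2\equiv2m\,y^2$. So $2m\mu$ has the same class for every monomial $\mu$ on $B$, and $E\,xy\equiv2m\Theta(B)\equiv0$. □

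A *copy* of a point $x$ is a vector $x'=U-U'$, where $U$ and $U'$ are disjoint fresh sets of sizes $R+1$ and $R$ with weighted sums $g_x$ and $0$. It satisfies $x-x'\in I$.

**Lemma 9.** *Let $f$ be a short form with no square terms. A task rooted at the points of $f$ can write $f$ as a signed sum of a small number of forms $\Theta(B)$, where the $B$ are blocks in its region.*

*Proof.* A *swap* is a vector $U-U'$, where $U$ and $U'$ are sets of the same size, at most $R+1$, that have a weighted sum in common.

(a) *Every small $u\in I$ is a sum of a small number of swaps, using only the support of $u$ and fresh points.* Write $u=\sum_{i=1}^m(x_i-y_i)$ with $x_i\ne y_i$ in the support of $u$.

In the weighted case, each difference $x-y$ is a swap. Take a fresh $R$-set $T$ with $\sum_{z\in T}\rho_zg_z=g_y-g_x$. As $q\ge3$, we can write $\rho_z=\lambda_z-\lambda'_z$ with both terms nonzero. Then $T\cup\{x\}$ and $T\cup\{y\}$ have a weighted sum in common.

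In the zero-one case, take disjoint fresh $R$-sets $T_0,\dots,T_m$, where $T_i$ has sum $\sum_{j\le i}(g_{x_j}-g_{y_j})$. Then $u$ is the sum of the swaps $(T_{i-1}+x_i)-(T_i+y_i)$ and the swap $T_m-T_0$.

(b) *The lemma holds for $uv$, when $u,v\in I$ are small and have disjoint supports.* By (a), it suffices to treat swaps $U-U'$ and $S-S'$ with $U\cup U'$ disjoint from $S\cup S'$. Choose a fresh set $T$ of size $k-|U|-|S|\ge R$ with a weighted sum that cancels the two common sums. Then

$$(U-U')(S-S')=\Theta(T+U+S)-\Theta(T+U'+S)-\Theta(T+U+S')+\Theta(T+U'+S'),$$

and all four sets are blocks.

(c) *Reduction to products.* Every swap is a difference of two blocks, obtained by adding one fresh set to both sides. By (a), a small formal block can thus be written as $B+\sum_j(B_j-B'_j)$ with a small number of blocks. Apply (1) once for each $j$, with $b'=B'_j$ and $u=B_j-B'_j$. This shows that, after subtracting a small signed sum of forms $\Theta(\text{block})$, we may assume $f=\sum_ju_jv_j$ with a small number of small $u_j,v_j\in I$. There are still no square terms.

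(d) Choose two copies $x',x''$ of each point $x$ involved. For each product $uv$ in $f$ write

$$u=\sum_xu_x(x-x')+\sum_xu_xx',\qquad v=\sum_yv_y(y-y'')+\sum_yv_yy''.$$

The last sum in each expression lies in $I$. On expanding, we get products of elements of $I$ with disjoint supports, which (b) handles, and the products $(x-x')(x-x'')$. The total coefficient of $(x-x')(x-x'')$ is the coefficient of $x^2$ in $f$, which is zero. □

## 4 Exchanging blocks

An *exchange* is a pair $(\mathcal P,\mathcal N)$ of families of blocks, each of which partitions the edges of the same graph. We first describe an abstract model and then realize it in the code.

By Bertrand's postulate there is a prime $\ell\ne p$ with $2\sqrt k<\ell\le8\sqrt k$. Let $\nu$ be a non-square in $F_\ell$. Write the elements of $F_{\ell^2}$ as $a=a_1+a_2\sqrt\nu$, with conjugate $\bar a=a_1-a_2\sqrt\nu$. Put $\langle a,z\rangle=a_1z_1-\nu a_2z_2$, so that $Q(a)=\langle a,a\rangle$ is the norm. A *row* is the set of all $\ell$ elements with a given nonzero value of $a_2$.

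Since $3R\ell+2\le k\le\ell(\ell-1)$, there is a $k$-set $S\subseteq F_{\ell^2}$ that contains $3R$ rows and exactly two elements of $F_\ell$. On the vertex set $U=S\times F_{\ell^2}$, join $(a,z)$ and $(a',z')$ when $a\ne a'$ and $Q(z-z')=Q(a-a')$. Each edge lies in exactly one clique of each of the families

$$\{(a,\alpha a+b):a\in S\}\qquad\text{and}\qquad\{(a,\alpha\bar a+b):a\in S\},$$

where $Q(\alpha)=1$ and $b\in F_{\ell^2}$.

Let $P_0=\{(a,a):a\in S\}$ and $N_0=\{(a,\bar a):a\in S\}$. They share exactly two vertices. No edge joins $P_0\setminus N_0$ to $N_0\setminus P_0$, because $Q(a-\bar a')-Q(a-a')=-4\nu a_2a'_2$. Let $\mathcal W_0\subseteq F_q^U$ be spanned by the indicator vectors of the cliques in both families.

**Lemma 10.** *Fix three rows in $S$. If $w\in\mathcal W_0$ vanishes at all $(a,z)\notin P_0\cup N_0$ with $a$ in these rows, then $w$ is a linear combination of $P_0$ and $N_0$.*

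*Proof.* Let $\zeta$ be a primitive $\ell$-th root of unity in an extension of $F_q$, and put $\hat w(a,\xi)=\sum_zw(a,z)\zeta^{\langle\xi,z\rangle}$. Every clique is the graph of an isometry of $Q$. Hence there are coefficients $m_{\xi,\tau}$ such that

$$\hat w(a,\xi)=\sum_{\tau:\,Q(\tau)=Q(\xi)}m_{\xi,\tau}\,\zeta^{\langle\tau,a\rangle}\qquad\text{for all }a\in S.\tag{3}$$

In particular $\hat w(a,0)$ is constant. Subtract a multiple of $P_0$ to make it zero. On the three rows we then have $w(a,\bar a)=-w(a,a)$. Expand $w(a,a)=\sum_{j\in F_\ell}f_j(a_2)\zeta^{ja_1}$ there. Comparing the coefficients of $\zeta^{(\xi_1+j)a_1}$ in (3) gives

$$f_j(a_2)\big(\zeta^{-\nu\xi_2a_2}-\zeta^{\nu\xi_2a_2}\big)=\sum_\tau m_{\xi,\tau}\,\zeta^{-\nu\tau_2a_2},$$

where the sum is over $\tau_1=\xi_1+j$ and $\tau_2^2=\xi_2^2+(2j\xi_1+j^2)/\nu$.

If $j\ne0$, take $\xi_2=1$ and choose $\xi_1$ so that the required value of $\tau_2^2$ is a non-square. The sum is empty, so $f_j=0$.

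If $j=0$, take $\xi_1=0$ and $\xi_2=i\in\{1,2\}$. With $\omega=\zeta^{-2\nu a_2}\neq1$, we get $f_0(a_2)(\omega^i-1)=A_i\omega^i+A'_i$ for constants $A_i,A'_i$. So $(A_1\omega+A'_1)(\omega+1)=A_2\omega^2+A'_2$ for three distinct values of $\omega$, and hence identically. The coefficient of $\omega$ gives $A'_1=-A_1$, and so $f_0=A_1$.

Thus $w(a,a)=A_1$ on the three rows. After subtracting $A_1(P_0-N_0)$, the word $w$ vanishes at all vertices over these rows. Apply (3) to this word. For fixed $\xi$ and $\tau_1$ there are at most two values of $\tau_2$, and $\sum_{\tau_2}m_{\xi,\tau}\zeta^{-\nu\tau_2a_2}$ vanishes for two distinct values of $a_2$. Since $\ell$ is prime, these coefficients are zero. Hence $\hat w=0$ and $w=0$. □

**Lemma 11.** *Let $P$ and $N$ be blocks with $|P\cap N|=2$. A task rooted at $P\cup N$ can build an exchange $(\mathcal P,\mathcal N)$ of constant size such that:*

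- *$P\in\mathcal P$, $N\in\mathcal N$, and every edge that lies in neither $P$ nor $N$ contains a fresh point;*
- *every block of $\mathcal P$ shares at most one edge with $N$.*

*Proof.* Suppose first that $P$ and $N$ carry checks that agree on $P\cap N$, as they always do in the zero-one case. Identify $P_0$ with $P$ and $N_0$ with $N$. Each $i\in P_0\cup N_0$ then has a point $x_i$ and a coefficient $\lambda_i$.

Let $\mathcal W$ be the restriction of $\mathcal W_0$ to the remaining vertices. By Lemma 10, the kernel of this restriction is spanned by $P_0$ and $N_0$, and $R$ disjoint triples of rows give $R$ disjoint information sets of $\mathcal W$. The map $h(w)=-\sum_{i\in P_0\cup N_0}w_i\lambda_ig_{x_i}$ vanishes on the kernel, so it is defined on $\mathcal W$. A fresh solution from Lemma 4 turns every clique of both families into a block. This gives the first property.

Exchanges can be *glued*. If the graphs of $(\mathcal P_1,\mathcal N_1)$ and $(\mathcal P_2,\mathcal N_2)$ share exactly the edges of a block $B\in\mathcal N_1\cap\mathcal P_2$, then $\big(\mathcal P_1\cup(\mathcal P_2\setminus B),\,(\mathcal N_1\setminus B)\cup\mathcal N_2\big)$ is an exchange.

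For general $P,N$ in the weighted case, let $P\cap N=\{x,y\}$. Choose a block $B$ that is a disjoint union of a set containing $x$ and a set containing $y$, each having zero as a weighted sum, with all other points fresh. The two parts can be scaled separately, so $B$ carries checks with any nonzero values at $x$ and $y$. Glue exchanges for $(P,B)$ and $(B,N)$. The first property is now proved in all cases.

Finally, suppose some $P'\in\mathcal P$ has $|P'\cap N|\ge3$. Choose a block $B$ consisting of two points of $P'\cap N$ and fresh points. Build an exchange $(\mathcal P',\mathcal N')$ for $(B,P')$ with the first property and glue it on along $P'$. This replaces $P'$ by the blocks of $\mathcal P'$. Only $B$ among them contains the chosen pair, so each meets $N$ in a proper subset of $P'\cap N$. After at most $k$ rounds of such replacements the second property holds too. □

## 5 Absorption

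In this section $X$ is a graph on $[n]$ of maximum degree at most $2n^{1-\eta}$. A subgraph $L\subseteq X$ is *divisible* if $L\in\Lambda$. We first generate all divisible subgraphs from local pieces.

**Lemma 12.** *There are short forms $h_1,h_2,\dots$, whose point sets form a light family, such that every divisible $L\subseteq X$ is an integer combination of them.*

*Proof.* A *hub* is a small set $T$ that supports a small formal block and, for each point $x$, a vector $\phi_T(x)$ with $x-\phi_T(x)\in I$. In the weighted case a single point is a hub. In the zero-one case take a point $x_0$ and, for each vector $g$ in a basis of $G$, an $R$-set with sum $Rg_{x_0}+g$. This hub has size $O(\log n)$.

Choose $2^J$ disjoint hubs greedily, where $2^J\le n^{1-\eta/2}<2^{J+1}$. Let $V_0=[n]$, and for $1\le j\le J+1$ let $V_j$ be the union of the first $2^{J+1-j}$ hubs. For $0\le j\le J$, assign to each $x\in V_j$ a hub $T_j(x)\subseteq V_{j+1}$, as evenly as possible. The *bags* of level $j$ are the sets

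$$\{x,y\}\cup T_j(x)\cup T_j(y)\qquad(x,y\in V_j),$$

where $x=y$ is allowed. At level 0 we keep only those with $x=y$ or $xy\in X$.

The bags form a light family. At level 0, a hub is assigned to $O(n^{\eta/2})$ points, each of degree $O(n^{1-\eta})$. At each of the $O(\log n)$ other levels, a hub is assigned to a small number of points, and $|V_j|=O(n^{1-\eta/2}\log n)$.

Let $f\in\Lambda(V_j)$, and suppose $f$ is supported on $X$ if $j=0$. We show that subtracting elements of the groups $\Lambda(W)$, for bags $W$ of level $j$, brings $f$ into $\Lambda(V_{j+1})$.

For a monomial $xy$ of $f$ with $x\ne y$, put $x'=\phi_{T_j(x)}(x)$, $y'=\phi_{T_j(y)}(y)$, $x''=\phi_{T_j(y)}(x)$ and $y''=\phi_{T_j(x)}(y)$. Modulo products of two elements of $I$ supported on the bag of $xy$,

$$xy\equiv(x-x')y'+(y-y')x'+x'y'\equiv(x-x')y''+(y-y')x''+x'y'.$$

Make all these replacements. Now each $x\in V_j\setminus V_{j+1}$ occurs only in monomials on its own bag $W=\{x\}\cup T_j(x)$.

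We remove these points one at a time. Write $f=\sum n_i\Theta(b_i)$, with formal blocks supported on the points not yet removed. Let $m_i$ be the coordinate of $b_i$ at $x$, let $u=x-x'$, and put $f'=\sum n_i\Theta(b_i-m_iu)$. The formal blocks in $f'$ avoid $x$. If $b$ is a formal block on $T_j(x)$, then (1) gives

$$f-f'=\sum_in_i\big(\Theta(b)-\Theta(b-m_iu)\big)+vu,\qquad v=\sum_in_im_i(b_i-b)\in I.$$

For $y\notin W$, the coordinate $v_y$ is the coefficient of $xy$ in $f$, which is zero. So $f-f'\in\Lambda(W)$. This does not disturb the other points of $V_j\setminus V_{j+1}$, so we can remove them all.

Since $V_{J+1}$ lies in a bag, every divisible $L$ lies in the sum of the groups $\Lambda(W)$ over all bags. It remains to generate each of these groups by a small number of short forms.

Fix $x_0\in W$. The group $I\cap\mathbb Z^W$ contains all $p(x-x_0)$, and modulo these vectors it is an $F_p$-space of dimension less than $|W|$. So it has a small number of small generators $u_i$. For a small formal block $b$ on $W$,

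$$\Theta\Big(b+\sum z_iu_i\Big)=\Theta(b)+\sum_iz_i\big(\Theta(b+u_i)-\Theta(b)\big)+\sum_i\binom{z_i}2u_i^2+\sum_{i<j}z_iz_ju_iu_j.$$

Thus the forms $\Theta(b)$, $\Theta(b+u_i)$ and $u_iu_j$ with $i\le j$ generate $\Lambda(W)$. □

In the rest of this section, a block $B$ appearing in a sum stands for $\Theta(B)$.

**Lemma 13.** *There is a family $\mathcal H$ of forms, with repetitions allowed, such that:*

- *each member is given as a signed sum of a small number of blocks, and all these blocks together form a light family;*
- *each edge has nonzero coefficient in only a small number of members;*
- *every divisible $L\subseteq X$ is the sum of a subfamily.*

*Proof.* For each $h_i$ of Lemma 12 and each monomial $\mu=xy$ in it, squares included, choose separate copies $x',y'$ and put

$$\sigma_{i,\mu}=xy-(x-x')(y-y')=xy'+x'y-x'y'.$$

These forms have no square terms. By Lemma 6 we can arrange that they share no edge with each other or with $X$. For $\mu\in X$ also put $\sigma_{0,\mu}=\mu$.

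Let $h'_i$ be obtained from $h_i$ by replacing each $\mu$ by $\sigma_{i,\mu}$. For each $\mu$, list the forms $\sigma_{i,\mu}$ in some order. Let $\mathcal H_0$ consist of all $h'_i$ and all differences of consecutive forms in these lists. Its members are short, they have no square terms, and their point sets form a light family. Each edge occurs in at most three of them.

Suppose $L=\sum n_ih_i$. Then $L-\sum n_ih'_i$ is a combination of the $\sigma_{i,\mu}$ whose coefficients sum to zero for each $\mu$. So $L$ is an integer combination of $\mathcal H_0$. Reduce the coefficients of this combination modulo $E$ into $[0,E)$. The difference between $L$ and the reduced combination is a multiple of $E$, is supported on edges occurring in $\mathcal H_0$, and has small coefficients.

It therefore suffices to let $\mathcal H$ contain $E$ repetitions of each member of $\mathcal H_0$, and a small number of repetitions of $E\mu$ and $-E\mu$ for each edge $\mu$ occurring in $\mathcal H_0$. The forms $\pm E\mu$ are short by Claim 8, after extending $\mu$ to a block with fresh points. Expand all members into blocks by Lemmas 9 and 6. □

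The next proof adapts the splitting and elimination procedure of [16].

**Lemma 14.** *There is a light graph $A$, edge-disjoint from $X$, such that $A\cup L$ can be partitioned into blocks for every divisible $L\subseteq X$, including $L=\emptyset$.*

*Proof.* Let $\mathcal F$ be the family of signed blocks in the members of $\mathcal H$, with repetitions kept distinct. Call the edges of $X$ and of these blocks *old*. Lemma 11 provides two operations.

- To *split* a block $F$, extend one of its pairs by fresh points to a block $P$, take an exchange for $(P,F)$, and write $F=\sum\mathcal P-\sum(\mathcal N\setminus F)$. Each block of $\mathcal P$ has at most one edge of $F$, and those of $\mathcal N\setminus F$ have none.
- To *cancel* $P$ against $N$, where the two blocks share exactly one edge, take an exchange for $(P,N)$ and write $P-N=\sum(\mathcal N\setminus N)-\sum(\mathcal P\setminus P)$. Each negative block on the right has no edge of $P$ and at most one edge of $N$.

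We perform four rounds, each by Lemma 6 with $Y$ the graph of all edges used so far. Thus the edges containing a fresh point are *new*: they differ from all earlier edges and from the edges of the other exchanges in that round.

*Round 1.* Split every $F\in\mathcal F$, multiplying the identity by the sign of $F$. A resulting block with an old edge is *near*. It has exactly one old edge and the same sign as $F$.

*Round 2.* Split every positive block obtained from a negative $F$. Each new edge $\mu$ of a negative near block was in one of these positive blocks. So it now lies in a positive block $P_\mu$, descended from the same $F$, whose other edges are new in Round 2.

*Round 3.* Call a positive and a negative near block *linked* if they have the same old edge, and they come either from one member of $\mathcal H$ or from two members in both of which that edge has nonzero coefficient. Linked blocks share just that edge, and each near block is linked to a small number of others. Cancel every linked pair $P,N$. Call a resulting negative block *bad* if it has an edge of $N$. This edge is one of the new edges of $N$.

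*Round 4.* For every bad block, with $\mu$ its edge from $N$, cancel $P_\mu$ against it. These two blocks share only $\mu$.

In each round a block is a root of only a small number of tasks, so all the families are light.

Let $\mathcal A$ consist of all negative blocks produced in the four rounds, except the near and the bad ones. The negative blocks of a single exchange are edge-disjoint. A member of $\mathcal A$ from Rounds 1–3 uses only edges that are new in its own exchange. A member from Round 4 may also use the Round 3 edges of its bad block, and each bad block is cancelled in just one exchange. So the members of $\mathcal A$ are edge-disjoint and avoid $X$. Let $A$ be their union.

Given a divisible $L$, write it as the sum of a subfamily of $\mathcal H$ and substitute the identities of Rounds 1 and 2. Consider an old edge. A member in which its coefficient is zero supplies equally many positive and negative near blocks on it. The other members together supply at least as many positive as negative ones, since $L$ is a graph. So we can match the negative near blocks to distinct linked positive ones. Substitute the corresponding identities of Round 3.

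Each new edge $\mu$ of a cancelled negative near block now lies in exactly one bad block of the sum, and $P_\mu$ is still in the sum. Distinct edges $\mu$ give distinct blocks $P_\mu$. So we can substitute the identities of Round 4 for all the bad blocks.

The result is $L=\sum\mathcal B-\sum\mathcal A'$, where $\mathcal B$ is a family of blocks and $\mathcal A'\subseteq\mathcal A$. Hence $A+L=\sum\mathcal B+\sum(\mathcal A\setminus\mathcal A')$. The left side has coefficients 0 and 1, so this is a partition. □

## 6 Local testing

A check $y$ *rejects* $v$ if $\langle y,v\rangle\ne0$. Let $C^*=C$ in the weighted case and $C^*=C+\langle\mathbf 1\rangle$ in the zero-one case. Call $v$ *far* if $\delta(v,C^*)\ge\frac1{2k}$. The first lemma is a form of the soundness of the canonical tester of [14, 20].

**Lemma 15.** *There is a constant $s_0>0$ such that a uniformly random check rejects each far word with probability at least $s_0$.*

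*Proof.* Let $v$ be far, $j\in F_q^*$ and $c\in C$. In the weighted case $-\frac12\le\beta(jv+c)\le1-\frac1{2k}$. In the zero-one case no symbol has frequency above $1-\frac1{2k}$ in $jv+c$. In both cases $|\beta(jv+c)|\le1-s_1$ for a constant $s_1>0$.

For any word $w$, with $R$ plus signs and $R$ minus signs,

$$\sum_{c\in C}|\beta(w+c)|^{2R}=|C|\;\mathbb E\Big[\psi\Big(\sum\pm\lambda_iw_{x_i}\Big)\,1_{\sum\pm\lambda_ig_{x_i}=0}\Big]\le\sum_{c\in C}|\beta(c)|^{2R}=1+o(1).$$

As $k>2R$, a uniformly random solution of $\sum_{i\le k}\lambda_ig_{x_i}=0$ satisfies

$$\Big|\mathbb E\,\psi\Big(j\sum\lambda_iv_{x_i}\Big)\Big|=\frac{|\sum_c\beta(jv+c)^k|}{\sum_c\beta(c)^k}\le1-s_1+o(1).$$

Averaging over all $j\in F_q$ shows that $\sum\lambda_iv_{x_i}\ne0$ with probability at least $s_1/2-o(1)$. With probability $1-O(1/n)$ the points are distinct, and given this, the solution is a uniformly random check. □

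Words that are not far are handled by the design itself.

**Lemma 16.** *If $v$ is not far, then in any Steiner system of checks with nonzero entries in $\Omega$, at least a $\frac12\delta(v,C^+)$ fraction of the checks reject $v$.*

*Proof.* Let $v$ differ from $c^*\in C^*$ in $d<\frac n{2k}\le\frac r2$ points. The system has $rn/k$ checks. If $c^*\in C^+$, then each error lies in at least $r/2$ blocks with no other error, and their checks reject. They make up a fraction at least $\frac{kd}{2n}$.

Otherwise we are in the zero-one case, $p\nmid k$, and $c^*$ is a codeword plus a nonzero constant. Then every check avoiding the errors rejects, and at most $dr\le\frac{rn}{2k}$ checks meet an error. □

## 7 The Steiner system and self-correctability

### 7.1 Covering most pairs

We use the case $\delta=\frac12$ of [11, Theorem 1.2].

**Theorem 17** (Ehard, Glock and Joos). *Let $\Delta$ be large in terms of $\kappa\ge2$, and let $\theta=1/(100\kappa^2)$. Let $H$ be a $\kappa$-uniform hypergraph with maximum degree at most $\Delta$, maximum codegree at most $\Delta^{1/2}$, and at most $\exp(\Delta^{\theta^2})$ edges. Take at most $\exp(\Delta^{\theta^2})$ nonnegative weight functions $\omega$ on its edges, each with total weight $\omega(H)\ge\Delta^{3/2}\max\omega$. Then $H$ has a matching whose weight under each $\omega$ is $(1\pm\Delta^{-\theta})\,\omega(H)/\Delta$.*

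To apply it we need to restore regularity after deleting edges. We do so by perturbing a linear system, an idea used by Dukes [10].

**Lemma 18.** *There is a constant $\alpha_0>0$ with the following property. If $Y$ has maximum degree at most $\alpha_0n$, then the checks whose blocks have no edge in $Y$ can be given weights in $[0,2/D]$ so that each pair outside $Y$ receives total weight 1.*

*Proof.* We use the maximum norm on real functions $z$ on pairs. Let $\Phi(\mu,\mu')$ be the number of checks whose block contains the pairs $\mu$ and $\mu'$, divided by $D$. By Proposition 5, $\Phi$ is within $O(1/n)$ in operator norm of

$$(\Phi_0z)(xy)=z(xy)+(k-2)\big(\bar z(x)+\bar z(y)\big)+\binom{k-2}2\bar z.$$

Here $\bar z(x)$ is the average over the pairs at $x$, and $\bar z$ is the overall average. We have $\Phi_0\mathbf 1=\kappa\mathbf 1$. Also $\|\Phi_0^{-1}\|=O(1)$: averaging $\Phi_0z$ over all pairs bounds $\bar z$, averaging over the pairs at $x$ then bounds $\bar z(x)$, and the formula then bounds $z$.

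Obtain $\Phi'$ from $\Phi$ by counting, in the rows $\mu\notin Y$, only the checks with no edge in $Y$. By Proposition 5, $\|\Phi'-\Phi\|=O(\alpha_0)$. So for small $\alpha_0$ the equation $\Phi'z=\kappa\mathbf 1$ has a solution with values in $[0,2]$. Give a check with block $B$ the weight $\frac1{\kappa D}\sum_{\mu\subset B}z(\mu)$. □

### 7.2 Proofs of the main results

**Proof of Theorems 1 and 2.** Necessity in Theorem 2 is part of Lemma 7. For existence, the same lemma gives $K_n\in\Lambda$.

*Step 1: the reserve.* Put each pair in $X$ independently with probability $n^{-\eta}$. For a pair $\mu$, count the checks through $\mu$ whose other edges all lie in $X$. The mean is at least $2n^{-\theta/3}D$. By Proposition 5, one edge changes the count by $O(D/n)$ if it meets $\mu$, and by $O(D/n^2)$ otherwise. The squares of these bounds sum to $O(D^2/n)$. By the bounded differences inequality, the count is below $n^{-\theta/3}D$ with probability at most $\exp(-n^{1/2})$.

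Fix $X$ so that this happens for no $\mu$ and the maximum degree is at most $2n^{1-\eta}$. Take $A$ from Lemma 14.

*Step 2: the tester.* Let $\alpha>0$ be a small constant. Draw $\lceil\alpha n^2\rceil$ checks uniformly and independently. Keep a check if its block shares no edge with $A\cup X$ or with a block kept earlier. By Proposition 5, each draw is discarded with conditional probability at most $2\kappa^2\alpha+o(1)\le s_0/2$.

By Lemma 15, each draw is therefore kept and rejects a given far word with conditional probability at least $s_0/2$. The Chernoff bound shows that at least $s_0\alpha n^2/4$ kept checks reject that word, except with probability exponentially small in $n^2$. So we can fix an outcome in which this holds for all of the at most $q^n$ far words, and each point is in at most $2k\alpha n$ kept blocks.

Let $Y$ consist of $A$, $X$ and the edges of the kept blocks. For small $\alpha$ its maximum degree is at most $\alpha_0n$.

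*Step 3: most pairs.* Weight the checks by Lemma 18. Form a hypergraph $H$ whose vertices are the pairs outside $Y$. Include each block with no edge in $Y$ independently, with probability $n$ times the total weight of its checks. This is at most 1, since $D/n\to\infty$.

Each degree has mean $n$, and each codegree has mean $O(1)$ by Proposition 5. So we can fix $H$ with all degrees $n\pm n^{2/3}$ and all codegrees at most $n^{1/2}$. Apply Theorem 17 with $\Delta=n+n^{2/3}$, using for each point $x$ the indicator function of the blocks containing $x$. If $x$ is in $d_x$ pairs outside $Y$, this function has total weight $d_x(n\pm n^{2/3})/(k-1)$, which is of order $n^2$. We obtain edge-disjoint blocks that cover all but $O(n^{1-\theta})$ of these pairs at each point.

*Step 4: the remaining pairs outside $Y$.* Cover them one at a time, each by a block whose other edges are unused edges of $X$. For the other $k-2$ points of the block, avoid those already chosen at least $n^{1-\theta/2}$ times in this way.

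At every stage there are $O(n^{1-\theta/2})$ such points, and the edges used in this step form a graph of maximum degree $O(n^{1-\theta/2})$. By Proposition 5, this excludes $O(n^{-\theta/2}D)$ checks through the current pair. Step 1 provides $n^{-\theta/3}D$, so a choice is always available.

*Step 5: absorption.* The uncovered graph is now $A\cup L$ with $L\subseteq X$. Since $K_n$, $A$ and all the chosen blocks lie in $\Lambda$, so does $L$. Lemma 14 completes the Steiner system. Use the drawn checks on the blocks of Step 2, and any check on each other block.

The system has fewer than $n^2$ checks, so Step 2 and Lemma 16 show that it tests $C^+$ with soundness $s=\min\{\frac12,\frac{s_0\alpha}4\}$. □

**Proof of Corollary 3.** Let $n=2^m$ with $m$ large, and let $C$ consist of the words $\big(\mathrm{Tr}\sum_{i=1}^ta_ix^{2i-1}\big)_{x\in F_n}$ with $a_i\in F_n$. It is $n^t$-sparse. It is $n^{-1/3}$-biased by the Carlitz–Uchiyama bound. It lies in a Reed–Muller code of bounded order, so its weights are divisible by 4 by McEliece's theorem (see [21] for both results).

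Since $k$ is even, $n$ is admissible whenever $m$ is a large multiple of the order of 2 modulo the odd part of $k(k-1)$. Then $r$ is odd. Theorem 2 applies with $R=3t+5$, and the blocks span $(C+\langle\mathbf 1\rangle)^\perp$, which is the extended BCH code. □

### 7.3 The self-corrector

A Steiner system of checks $\mathcal Y$ gives the following algorithm.

$SC^v_{\mathcal Y}(i)$:

- Choose $y$ uniformly among the $r$ words of $\mathcal Y$ with $y_i\ne0$.
- Output $-y_i^{-1}\sum_{j\ne i}y_jv_j$.

It makes $k-1$ queries and reads each $j\ne i$ with probability exactly $\frac{k-1}{n-1}$. Each error spoils at most one of its $r$ choices. Hence, if $v$ is $\tau$-close to $c\in C$, it outputs $c_i$ with probability at least $1-\tau n/r\ge1-k\tau$.

## 8 Conclusion and future work

For large fixed $k$ and large admissible $n$, we determined when a sparse code with small bias has a Steiner system of checks. The answer depends on the alphabet: there is always one for $q\ge3$, while a nonzero binary code must satisfy three congruence conditions.

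Our bound on $k$ is quadratic in $(t+1)/\gamma$, and only Section 4 needs more than a linear bound. Some dependence on $t$ is unavoidable, since BCH codes have no nonzero words of weight at most $2t$. We do not know whether $k=O((t+1)/\gamma)$ suffices, and we have not estimated $n_0$. Another open question is whether the checks can cover every triple of coordinates exactly once, and which further congruences this would force on a binary code.
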